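# Optimal Gaussian Approximation for Asynchronous Q-learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the rate in the central limit theorem for averaged asynchronous Q-learning, uniformly over convex sets. For polynomial step sizes, Rubtsov, Samsonov, Ulyanov and Naumov proved the rate $n^{-1/6}$, up to logarithms, over hyper-rectangles. Later work obtained $n^{-1/4}$ in Wasserstein distance and showed that this is sharp for those step sizes. We prove that the same recursion, run once along a single trajectory, attains the rate $n^{-1/2}$, with no logarithmic factor and with the usual limiting covariance. Only the deterministic step sizes and averaging weights change, and they depend on $n$ alone. No estimator has a better worst-case rate over convex sets. For the unweighted Polyak–Ruppert average we obtain $n^{-1/3}$, which is optimal in a broad class of schedules. Both upper bounds follow from an $n^{-1/2}$ approximation by an explicit finite-sample Gaussian law.

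## 1 Introduction

Asynchronous Q-learning [1] estimates the optimal action-value function $Q^\star\in\mathbb R^d$ from one trajectory, updating one coordinate per observation. Here $d$ is the number of state-action pairs. The Polyak–Ruppert average [2] of its iterates, $\bar Q_n=n^{-1}\sum_{t=1}^nQ_t$, satisfies
$$\sqrt n(\bar Q_n-Q^\star)\Rightarrow\mathcal N(0,\Sigma_\infty).$$
The speed of this convergence controls the coverage error of Gaussian confidence regions.

For steps of order $t^{-\omega}$, Rubtsov et al. [3] bounded the error over hyper-rectangles by $n^{-1/6}\log^4(dn)$ at $\omega=2/3$, and suggested $n^{-1/4}$ as the optimal rate. Liu [4] and Zhang and Xie [5] reached $n^{-1/4}$ in Wasserstein distance. They also identified two obstructions, a bias of order $n^{1/2-\omega}$ and a covariance error of order $n^{\omega-1}$. Other schedules are left open in [4].

We remove both obstructions without changing the update rule. Letting the steps grow again towards the end of the run reduces the covariance error to $n^{2\omega-2}$. Holding the step constant for $\sqrt n$ iterations, and giving those iterates a negative weight, cancels the bias.

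**Contributions.** All our upper bounds hold over convex sets, hence over hyper-rectangles, and also in Wasserstein distance.

- For general steps and weights, including the polynomial steps and plain average of [3], the error is within $O(n^{-1/2})$ of an explicit Gaussian law (Theorem 2).
- The distance to $\mathcal N(0,\Sigma_\infty)$ is $O(n^{-1/4})$ for the estimator of [3], $O(n^{-1/3})$ for the plain average with mirrored steps, and $O(n^{-1/2})$ for a reweighted average (Theorem 3).
- Each of these three rates has a matching lower bound (Theorem 4). The last one holds for every estimator.

**Related works.** The first non-asymptotic central limit theorem for this algorithm is [6], with rate $n^{-1/6}$ in Wasserstein distance. For Markovian TD learning, [7] obtains $n^{-1/4}\log n$ over convex sets. For scalar linear stochastic approximation, [8] obtains $n^{-\omega/2}$ after subtracting the exact, model-dependent bias. Passing through a finite-sample covariance is an idea used in [4, 5, 7, 9].

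A Markovian bias proportional to the step size, and its removal by Richardson–Romberg extrapolation between parallel runs, appear in [10, 11]. Our weights perform such an extrapolation inside one run. Horizon-dependent steps that decay to zero are studied in [12].

Our normal approximation combines Chatterjee's resampling method [13], Götze's smoothing and recursion [14], and the $L^2$ Hessian estimate of Schulte and Yukich [15]. See [16] for a related inequality. Contraction over covering times goes back to [17]. Constraining the law of an estimator through the Neyman–Pearson lemma follows Pfanzagl [18].

**Notations.** We write $|\cdot|$ for the supremum norm and its induced matrix norm, and $\|X\|_p=(\mathsf E|X|^p)^{1/p}$. The distances $d_K$ and $d_C$ are the suprema of $|\mathsf P(X\in A)-\mathsf P(Y\in A)|$ over hyper-rectangles and over convex Borel sets, so $d_K\le d_C$. We write $d_W$ for the Euclidean 1-Wasserstein distance and set $\mathsf d=\max(d_C,d_W)$. A sum over $t<n$ starts at $t=0$.

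## 2 Main results

### 2.1 Gaussian approximation for functions of independent variables

Let $U_0,\dots,U_{n-1}$ be independent. For a function $X$ of these variables, let $X^{(i)}$ be its value when $U_i$ is replaced by an independent copy $U_i'$. Put $D_iX=X-X^{(i)}$.

**M1.** The $\mathbb R^d$-valued function $S$ of $U_0,\dots,U_{n-1}$ has covariance $nI$, and for some $B\ge2$ and every $j$,
$$\|D_jS\|_{12}+\sum_{i\ne j}\|D_iD_jS\|_{12}\le B.$$

**Theorem 1.** *Under M1, with an absolute constant $C$,*
$$\mathsf d\big((S-\mathsf ES)/\sqrt n,\ \mathcal N(0,I)\big)\le(dB)^C n^{-1/2}.$$

The proof is in Appendix C. We will apply the theorem to the whole nonlinear estimator, so no linearization remainder enters the rate.

### 2.2 The Q-learning setting

Consider a discounted Markov decision process $(\mathcal S,\mathcal A,P,r,\gamma)$, observed under a fixed behavior policy $\pi_b$ from an arbitrary initial law. Put $z_t=(s_t,a_t)$ and $x_t=(s_t,a_t,s_{t+1})$, and let $e_z$ be the basis vectors of $\mathbb R^d$. The algorithm and its weighted average are
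$$Q_{t+1}=Q_t+\alpha_te_{z_t}\Big(r(z_t)+\gamma\max_aQ_t(s_{t+1},a)-Q_t(z_t)\Big),\qquad \widehat Q_n=\frac1n\sum_{t=1}^nw_tQ_t .$$

**A1.** The sets $\mathcal S,\mathcal A$ are finite, and the rewards are deterministic and lie in $[0,1]$. The vector $Q_0\in[0,(1-\gamma)^{-1}]^d$ is deterministic.

**A2.** The kernel $\bar P$ of $(x_t)$ has a stationary law $\bar\mu$ with $d_{\rm tv}(\bar P^t(x,\cdot),\bar\mu)\le4^{-\lfloor t/t_{\rm mix}\rfloor}$ for all $x,t$. Its state-action marginal $\mu$ satisfies $\mu_{\min}=\min_z\mu(z)>0$.

Let $V^\star$ be the optimal value function and $\pi^\star$ an optimal policy. For $x=(z,s')$ define
$$J(x)=e_z\big(e_z-\gamma e_{(s',\pi^\star(s'))}\big)^\top,\qquad \varepsilon(x)=\gamma e_z\big(V^\star(s')-PV^\star(z)\big).$$
With $D_\mu=\operatorname{diag}(\mu)$, set
$$G=\bar\mu(J)=D_\mu(I-\gamma P^{\pi^\star}),\qquad \Sigma_\varepsilon=\bar\mu(\varepsilon\varepsilon^\top),\qquad \Sigma_\infty=G^{-1}\Sigma_\varepsilon G^{-\top}.$$

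**A3.** The gap $\kappa=\min_s\min_{a\ne\pi^\star(s)}(V^\star(s)-Q^\star(s,a))$ is positive, and $\Sigma_\infty\succ0$. If there is only one action, we set $\kappa=1$.

These conditions are also used in [3], where $\lambda_{\min}(\Sigma_\infty)$ enters through the constants. Our condition on the steps is more general. Put $\tau_t=\sum_{u<t}\alpha_u$ and $T=\tau_n$.

**A4.** The steps $\alpha_0,\dots,\alpha_n\in(0,1]$ and the weights are deterministic and may depend on $n$. For some $L\ge1$, the sequence $(\alpha_t)$ has at most $L$ monotone stretches, and for all $s,t$,
$$\alpha_0\ge\frac1L,\qquad \sum_t\alpha_t^2\le L,\qquad \frac{\alpha_s}{\alpha_t}\le L(1+|\tau_t-\tau_s|)^L,\qquad |w_t|\le L,\qquad \sum_{t=1}^nw_t=n.$$

The symbols $\lesssim$ and $O(\cdot)$ hide a factor $\Theta^C$, where
$$\Theta=\max\{2,\ t_{\rm mix},\ \mu_{\min}^{-1},\ (1-\gamma)^{-1},\ \kappa^{-1},\ \lambda_{\min}^{-1}(\Sigma_\infty)\}.$$
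The exponent $C$ depends only on $L$, on fixed parameters of the schedule, and on moment orders. Since $d\le\mu_{\min}^{-1}$, powers of $d$ are absorbed. They are likewise present in the constant of [3], which contains $\mu_{\min}^{-4}\ge d^4$. We do not optimize $C$ and claim no improvement in these parameters.

### 2.3 Gaussian approximation for Q-learning

Let $\Gamma_{s,t}=\prod_{u=s}^{t-1}(I-\alpha_uG)$, with $\Gamma_{t,t}=I$, and define
$$R_t=\sum_{s=t+1}^nw_s\Gamma_{t+1,s},\qquad F_t=\alpha_tGR_t,\qquad v_n=\frac1n\sum_{t<n}|F_t-I|^2 .$$
The matrix $F_t$ is the relative influence of observation $t$ on the average. With $b_\ell=\mathsf E_{\bar\mu}[J(x_\ell)\varepsilon(x_0)]$, put
$$b=-G^{-1}\sum_{\ell\ge1}b_\ell,\qquad \beta_n=\frac1{\sqrt n}\sum_{t<n}\alpha_tF_tb,\qquad \Sigma_n=\Sigma_\infty+\frac1n\sum_{t<n}(F_t-I)\Sigma_\infty(F_t-I)^\top.$$
Finally, let $W_n=\sqrt n(\widehat Q_n-Q^\star)$ and $S_n=\sqrt n\,W_n$.

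**Theorem 2.** *Assume A1–A4. Then*
$$\mathsf d\big(W_n,\mathcal N(\beta_n,\Sigma_n)\big)\lesssim n^{-1/2},\qquad \mathsf d\big(W_n,\mathcal N(0,\Sigma_\infty)\big)\lesssim n^{-1/2}+|\beta_n|+v_n .$$

*Proof.* Lemma 6 gives
$$\mathsf EW_n=\beta_n+O(n^{-1/2}),\qquad C_n:=\operatorname{Cov}(W_n)=\Sigma_n+O(n^{-1/2}).$$
The claims are trivial for $n\lesssim1$. Since $\Sigma_n\succeq\Sigma_\infty$, we may therefore assume $C_n\succeq\Sigma_\infty/2$. Also $|C_n|\lesssim1$ by Lemma 2(i).

By Lemma 5, the vector $C_n^{-1/2}S_n$ satisfies M1 with $B\lesssim1$. Theorem 1 gives $\mathsf d(W_n,\mathcal N(\mathsf EW_n,C_n))\lesssim n^{-1/2}$.

For $\Sigma,\Sigma'\succeq\Sigma_\infty/2$ we have
$$\mathsf d\big(\mathcal N(m,\Sigma),\mathcal N(m',\Sigma')\big)\lesssim|m-m'|+|\Sigma-\Sigma'|.$$
For $d_C$ this follows from Pinsker's inequality. For $d_W$ it holds because the matrix square root is Lipschitz on this set. Both claims follow. ∎

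We now specialize to
$$\alpha_t=c_0(\nu_t+k_0)^{-\omega},\qquad \tfrac12<\omega<1,\quad k_0\ge1,\quad 0<c_0\le k_0^\omega,$$
for three integer sequences $\nu_t$. The choice $c_0=k_0=1$ is always allowed.

**Theorem 3.** *Assume A1–A3, and let $\delta_n=\mathsf d(W_n,\mathcal N(0,\Sigma_\infty))$.*

*(a) Polynomial steps. If $\nu_t=t$ and $w_t\equiv1$, then $\delta_n\lesssim n^{1/2-\omega}+n^{\omega-1}$. At $\omega=3/4$ the rate is $n^{-1/4}$.*

*(b) Mirrored steps. If $\nu_t=\min(t,n-t)$ and $w_t\equiv1$, then $\delta_n\lesssim n^{1/2-\omega}+n^{2\omega-2}$. At $\omega=5/6$ the rate is $n^{-1/3}$.*

*(c) Mirrored steps with a plateau. Let $\omega=3/4$, $m_1=\lceil n^{1/3}\rceil$, $m_2=\lceil n^{1/2}\rceil$, and*
$$\nu_t=\min\{t,\ \max(m_1,t-m_2),\ n-t\},\qquad \mathcal P=\{m_1,\dots,m_1+m_2-1\}.$$
*Let $\bar\alpha$ be the mean of $\alpha_t$ over $\mathcal P^c=\{1,\dots,n\}\setminus\mathcal P$, and set*
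$$\theta=\frac{\bar\alpha}{\alpha_{m_1}-\bar\alpha},\qquad \widehat Q_n=\frac{1+\theta}{n-m_2}\sum_{t\in\mathcal P^c}Q_t-\frac{\theta}{m_2}\sum_{t\in\mathcal P}Q_t .$$
*Then, for all $n\ge n_0(k_0)$,*
$$\mathsf d\big(\sqrt n(\widehat Q_n-Q^\star),\ \mathcal N(0,\Sigma_\infty)\big)\lesssim n^{-1/2}.$$

*Proof.* **Step 1: A4 holds.** In every case $\nu_0=0$, $|\nu_{t+1}-\nu_t|\le1$, and there are at most two monotone stretches. The numbers $y_t=(\nu_t+k_0)^{1-\omega}\ge1$ satisfy $|y_{t+1}-y_t|\le2\alpha_t/c_0$. Hence
$$\alpha_s/\alpha_t=(y_t/y_s)^{\omega/(1-\omega)}\le(1+2|\tau_t-\tau_s|/c_0)^{\omega/(1-\omega)}.$$
Outside the plateau, $\nu_t$ takes each value at most twice. On the plateau, $\alpha_t=\alpha_{m_1}\asymp n^{-1/4}$. In all three cases this gives $\sum_t\alpha_t^2=O(1)$ and $T\asymp n^{1-\omega}$.

In case (c), $\bar\alpha\asymp n^{-3/4}$, so $\theta\asymp n^{-1/2}$ for large $n$. The weights are thus $1+O(n^{-1/2})$ on $\mathcal P^c$ and $O(1)$ on $\mathcal P$. They sum to $n$, and
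$$\sum_{t=1}^n(w_t-1)^2\lesssim\sqrt n,\qquad \sum_{t=1}^nw_t\alpha_t=n\big((1+\theta)\bar\alpha-\theta\alpha_{m_1}\big)=0. \tag{1}$$
So A4 holds with $L$ depending only on $\omega,c_0,k_0$.

**Step 2: the covariance.** In every case
$$\sum_{t=1}^n(\alpha_t^{-1}-\alpha_{t-1}^{-1})^2\lesssim\sum_{k=1}^nk^{2\omega-2}\lesssim n^{2\omega-1}.$$
Moreover $\alpha_n^{-1}\lesssim n^\omega$ in (a), while $\alpha_n=\alpha_0$ in (b) and (c). By Lemma 2(ii) and (1), $v_n$ is $O(n^{\omega-1})$, $O(n^{2\omega-2})$ and $O(n^{-1/2})$, respectively. Since $|\beta_n|\lesssim T/\sqrt n$, Theorem 2 proves (a) and (b).

**Step 3: the mean in (c).** Let $\ell_t=\alpha_{t+1}/\alpha_t-1$ for $t<n$, and $\ell_n=0$. By Lemma 2(iii) and (1),
$$\sqrt n\,|\beta_n|\lesssim1+\Big|\sum_{t=1}^nw_t\ell_t\Big|+\sum_{t<n}\frac{|\ell_{t+1}-\ell_t|}{\alpha_t}.$$
We have $\ell_t=0$ on $\mathcal P$ and $|\ell_t|\lesssim(1+\nu_t)^{-1}$ elsewhere. If $w$ denotes the common weight on $\mathcal P^c$, then
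$$\sum_{t=1}^nw_t\ell_t=w\sum_{t=1}^{n-1}\Big(\log\frac{\alpha_{t+1}}{\alpha_t}+O(\ell_t^2)\Big)=w\log\frac{\alpha_n}{\alpha_1}+O(1)=O(1).$$

For all but at most five indices $t<n$, the sequence $\nu$ is affine on $\{t,t+1,t+2\}$. There $\ell_{t+1}-\ell_t$ is zero if the slope is zero, and $O((1+\nu_t)^{-2})$ otherwise. These indices contribute $O(\sum_kk^{-5/4})$ to the last sum. Each exceptional index contributes $O((1+\nu_t)^{-1/4})$. Thus $|\beta_n|\lesssim n^{-1/2}$, and Theorem 2 proves (c). ∎

**Discussion.** Part (a) improves the main theorem of [3] for the same estimator. Its Wasserstein rate is that of [4, 5]. Parts (b) and (c) pass the $n^{-1/4}$ barrier of those papers.

The mechanism is that $\Sigma_n-\Sigma_\infty$ is quadratic in $F_t-I$. With decreasing steps, roughly the last $1/\alpha_n$ observations have influence far from $I$. Mirroring removes this boundary layer. The plateau changes the influence of $\sqrt n$ observations by $O(1)$, which costs only $n^{-1/2}$.

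The estimator in (c) needs one pass, $O(d)$ memory and no knowledge of the transition kernel. Parts (b) and (c) do require $n$ to be known in advance.

### 2.4 Lower bounds

Let $\mathcal M_p$ have states $\{0,1\}$, one action, $\gamma=1/2$, $r(s)=s$, $P(1\mid s)=p$ and $s_0=0$. Write $q=1-p$ and $\mu_p=(q,p)^\top$. Then
$$Q^\star(s)=s+p,\qquad \Sigma_\varepsilon=\tfrac14pq\,D_{\mu_p},\qquad \mathbf 1^\top G=\tfrac12\mu_p^\top,\qquad \mu_p^\top\Sigma_\infty\mu_p=pq. \tag{2}$$
Assumptions A1–A3 hold with $\Theta$ bounded over $p\in[1/4,1/3]$. By independence $b_\ell=0$ for $\ell\ge2$, while
$$\mathbf 1^\top b_1=\tfrac12\mathsf E_{\bar\mu}\big[(s_1-p)\mathbf 1\{s_1=s_0\}\big]=\tfrac12pq(p-q).$$
So $b\ne0$ throughout this family.

**Theorem 4.** *(a) Fix $L$ and a process satisfying A1–A3 with $b\ne0$. There are $c_1>0$ and $n_1$ such that, for $n\ge n_1$ and every schedule satisfying A4,*
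$$d_K\big(\sqrt n(\bar Q_n-Q^\star),\mathcal N(0,\Sigma_\infty)\big)\ge c_1n^{-1/3}.$$
*If the schedule is non-increasing, this distance is at least $c_1n^{-1/4}$.*

*(b) For any estimators $\widetilde Q_n$ based on $x_0,\dots,x_{n-1}$,*
$$\liminf_{n\to\infty}\ \sqrt n\sup_{p\in[1/4,1/3]}d_C\big(\sqrt n(\widetilde Q_n-Q^\star),\mathcal N(0,\Sigma_\infty)\big)>0,$$
*where the law of the data, $Q^\star$ and $\Sigma_\infty$ are those of $\mathcal M_p$.*

*Proof.* (a) Here $c>0$ may depend on the process and on $L$. For $\sigma\ge\sigma_0$, compare $\mathcal N(m,\sigma^2)$ with $\mathcal N(0,\sigma_0^2)$ on $(\sigma_0,\infty)$ if $m\ge0$, and on $(-\infty,-\sigma_0]$ otherwise. The probabilities differ by at least $c(\sigma_0)\min\{1,|m|+\sigma^2-\sigma_0^2\}$.

Apply this to each coordinate, and use $\operatorname{tr}(\Sigma_n-\Sigma_\infty)\ge cv_n$ and Theorem 2. The distance in question is at least
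$$c\min\{1,|\beta_n|+v_n\}-O(n^{-1/2}).$$
Lemmas 1(iii) and 2(iii) give $\sqrt n\,\beta_n=Tb+O(\log n)$.

By Lemma 2(i), $R_t-R_{t-1}=F_t-I$. Since $R_{n-1}=I$, Cauchy–Schwarz gives $\max_t|R_t|\le1+n\sqrt{v_n}$. Consequently
$$n-O(1)\le\Big|\sum_{t<n}\alpha_tGR_t\Big|\le2T(1+n\sqrt{v_n}).$$
As $T\le\sqrt{Ln}$, we obtain $v_n\ge cT^{-2}$ for large $n$. The first claim follows from $Tn^{-1/2}+T^{-2}\ge n^{-1/3}$.

Now let the steps be non-increasing. If $T<1$, we already have $v_n\ge c$. Otherwise, note that $\alpha_t\le2T/n$ for $t\ge n/2$. Hence $|F_t|\le2\alpha_t(n-t)\le1/2$ whenever $n-t\le n/(8T)$, and so $v_n\ge c/T$. The second claim follows from $Tn^{-1/2}+T^{-1}\ge n^{-1/4}$.

(b) Let $\delta$ be the supremum in the statement. Take $p=1/4$ and
$$k=\lfloor np+\sqrt{npq}\rfloor,\qquad p'=\frac{k+1/2}n,\qquad y_n=\frac{\sqrt n(p'-p)}{\sqrt{pq}}\to1.$$
By (2), the event $\mathcal E=\{\mu_p^\top\widetilde Q_n\le p+p'\}$ satisfies
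$$\mathsf P_{p'}(\mathcal E)\le\tfrac12+\delta,\qquad \mathsf P_p(\mathcal E)\ge\Phi(y_n)-\delta,$$
where $\Phi$ is the standard normal distribution function.

The likelihood ratio $d\mathsf P_{p'}/d\mathsf P_p$ is increasing in $N=s_1+\dots+s_n$. Its value $\lambda$ at $N=k$ is at most $\exp(n\,\mathrm{KL}(p'\|p))\le e^{y_n^2}$. By the Neyman–Pearson lemma,
$$\mathsf P_{p'}(\mathcal E)-\lambda\mathsf P_p(\mathcal E)\ge\mathsf P_{p'}(N\le k)-\lambda\mathsf P_p(N\le k).$$
The classical binomial expansion [19, Chapter VII] states that, uniformly in the integer $k$ and in $p$ in compact subsets of $(0,1)$,
$$\mathsf P_p(N\le k)=\Phi(y)+\frac{q-p}{6\sqrt{npq}}(1-y^2)\Phi'(y)+O(n^{-1}),\qquad y=\frac{k+1/2-np}{\sqrt{npq}}.$$
Here $y=0$ under $p'$, and $y=y_n\to1$ under $p$. Combining the last three displays gives
$$(1+\lambda)\delta\ge\frac{q-p}{6\sqrt{2\pi npq}}+o(n^{-1/2}).\qquad∎$$

## 3 Conclusion

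The $n^{-1/4}$ barrier for asynchronous Q-learning comes from decreasing steps and uniform averaging. Within A4, the best worst-case rate of the plain average is $n^{-1/3}$. A deterministic reweighting of one run reaches the minimax rate $n^{-1/2}$. We have not determined the best dependence on the model parameters, and our results do not cover ties between optimal actions.

## A Properties of the step sizes and weights

Define the kernels
$$g_{s,t}=e^{-c|t-s|},\qquad \mathsf k_{s,t}=e^{-c|\tau_t-\tau_s|},\qquad h_{s,t}=g_{s,t}+\alpha_s\mathsf k_{s,t}.$$
Here $0<c\le1$ and $c^{-1}\lesssim1$. The constant $c$ may decrease from the left side of an inequality to the right side. Shifting an index by one changes $g$ and $\mathsf k$ by at most a factor $e$. As before, $\ell_t=\alpha_{t+1}/\alpha_t-1$ for $t<n$, and $\ell_n=0$.

**Lemma 1.** *Assume A4 and fix $q\ge0$.*

*(i) $\alpha_s^q\mathsf k_{s,t}\lesssim\alpha_t^q\mathsf k_{s,t}$, $\ \alpha_s^qg_{s,t}\lesssim\alpha_t^qg_{s,t}$, and $g_{0,t}\le\mathsf k_{0,t}\lesssim\alpha_t^q$.*

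*(ii) $\sum_ug_{s,u}\mathsf k_{u,t}\lesssim\mathsf k_{s,t}$, and all row and column sums of $(h_{s,t})$ are $O(1)$.*

*(iii) $T\le\sqrt{Ln}$, $\ \sum_{t<n}|\alpha_{t+1}-\alpha_t|\lesssim1$, and $\sum_t|\ell_t|\lesssim\log(2n)$.*

*Proof.* Part (i) follows from A4, from $|\tau_t-\tau_s|\le|t-s|$, and from $(1+x)^{qL}e^{-cx/2}\lesssim1$.

The first claim in (ii) follows from
$$|s-u|+|\tau_u-\tau_t|\ge\tfrac12|s-u|+\tfrac12|\tau_s-\tau_t|.$$
Next, $\sum_s\alpha_s\mathsf k_{s,t}\le e\int_{\mathbb R}e^{-c|x-\tau_t|}dx\lesssim1$. By (i), the sum over $t$ is bounded too. The sums of $g$ are geometric.

In (iii), the first bound is Cauchy–Schwarz, and the second telescopes on each monotone stretch. Consecutive steps have ratio at most $L2^L$, so $|\ell_t|\lesssim|\log(\alpha_{t+1}/\alpha_t)|$. These logarithms also telescope, and $\alpha_t\ge L^{-2}(1+n)^{-L}$. ∎

For $\alpha\le1$, the matrix $I-\alpha G$ is nonnegative with row sums at most $1-\alpha\mu_{\min}(1-\gamma)$. Hence $|\Gamma_{s,t}|\le\mathsf k_{s,t}$ and $|G^{-1}|\lesssim1$. Also $|G|\le2$, and $\sum_s|\Gamma_{0,s}|\lesssim\sum_s\alpha_s^2\lesssim1$ by Lemma 1(i). The matrices $\Gamma_{s,t},R_t,F_t$ are polynomials in $G$, so they commute.

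**Lemma 2.** *Assume A1–A4.*

*(i) $|R_t|\lesssim\alpha_t^{-1}$, $|F_t|\lesssim1$, and $\sum_{t<n}F_t=nI+O(1)$. For $1\le t\le n$, $\ F_t=w_tI+R_t-R_{t-1}$.*

*(ii) $nv_n\lesssim\alpha_n^{-1}+\sum_{t=1}^n\big[(w_t-1)^2+(\alpha_t^{-1}-\alpha_{t-1}^{-1})^2\big]$.*

*(iii) We have*
$$\sum_{t<n}\alpha_tF_t=\sum_{t=1}^nw_t\alpha_t\,I-G^{-1}\sum_{t<n}\ell_tF_t+O(1),$$
$$\Big|\sum_{t<n}\ell_tF_t\Big|\lesssim1+\Big|\sum_{t=1}^nw_t\ell_t\Big|+\sum_{t<n}\frac{|\ell_{t+1}-\ell_t|}{\alpha_t}.$$

*Proof.* (i) The norm bounds follow from Lemma 1(ii). Telescoping $\alpha_tG\Gamma_{t+1,s}=\Gamma_{t+1,s}-\Gamma_{t,s}$ gives $\sum_{t<n}F_t=\sum_sw_s(I-\Gamma_{0,s})$. The last identity restates $R_{t-1}=w_tI+(I-\alpha_tG)R_t$.

(ii) Sum $G\Gamma_{t+1,s}=\alpha_s^{-1}(\Gamma_{t+1,s}-\Gamma_{t+1,s+1})$ by parts in $s$. This gives
$$F_t-I=\alpha_t\sum_{s=t+1}^n\big[(w_s-1)G+(\alpha_s^{-1}-\alpha_{s-1}^{-1})I\big]\Gamma_{t+1,s}-\frac{\alpha_t}{\alpha_n}\Gamma_{t+1,n+1}.$$
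The matrix $(\alpha_t\mathsf k_{t,s})$ has bounded row and column sums, so its $\ell^2$ operator norm is $O(1)$. This handles the sum over $s$. The last term contributes at most $\alpha_n^{-2}\sum_t\alpha_t^2\mathsf k_{t,n}\lesssim\alpha_n^{-1}$, up to a constant.

(iii) For any scalars $y_0,\dots,y_n$, part (i) and $R_n=F_n=0$ give
$$\sum_{t<n}y_tF_t=\sum_{t=1}^ny_tw_t\,I-\sum_{t<n}(y_{t+1}-y_t)R_t+y_0(F_0-R_0).$$
Take $y_t=\alpha_t$ and use $\alpha_tR_t=G^{-1}F_t$ to get the first claim. Take $y_t=\ell_t$ to get the second. ∎

## B Difference and moment bounds for Q-learning

Assume A1–A4 throughout this appendix. The iterates stay in $[0,(1-\gamma)^{-1}]^d$, so $\Delta_t=Q_t-Q^\star$ stays in the ball $\mathbb B=\{|\Delta|\le(1-\gamma)^{-1}\}$. By the Bellman equation,
$$\Delta_{t+1}=\Delta_t+\alpha_tH(x_t,\Delta_t),\qquad H(x,\Delta)=\varepsilon(x)-J(x)\Delta+\rho(x,\Delta),$$
where, for $x=(z,s')$,
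$$\rho(x,\Delta)=\gamma e_z\Big(\max_a(Q^\star+\Delta)(s',a)-(Q^\star+\Delta)(s',\pi^\star(s'))\Big).$$
On $\mathbb B$, both $H$ and $\rho$ are $O(1)$-bounded and $O(1)$-Lipschitz in $\Delta$. By A3, $\rho(x,\Delta)=0$ when $|\Delta|\le\kappa/2$. We write $H_t,J_t,\varepsilon_t,\rho_t$ for the values at $(x_t,\Delta_t)$.

### B.1 Coupling and contraction

We generate the trajectory from independent inputs. Let $U_0=x_0$. For $t\ge1$, let $U_t=(U_t(s))_{s\in\mathcal S}$ have independent entries, with $U_t(s)=(a,s')$ drawn from $\pi_b(a\mid s)P(s'\mid s,a)$. Set $(a_t,s_{t+1})=U_t(s_t)$.

For $s\le t$ define
$$\chi_{s,t}=\sup\Big|\prod_{u=s}^{t-1}\big(I-\alpha_ue_{z_u}(e_{z_u}-\gamma\varpi_u)^\top\big)\Big|,$$
where later factors stand on the left and the supremum is over all probability vectors $\varpi_u\in\mathbb R^d$.

**Lemma 3.** *We have $\mathsf P(x_t\ne x_t^{(i)})\lesssim g_{i,t}$, and $\|\chi_{s,t}\|_p\lesssim\mathsf k_{s,t}$ for each fixed $p\ge1$.*

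*Proof.* The two trajectories agree before time $i$. After time $i$ their states move independently until they meet, and then coincide. From any two states, the laws $\nu,\nu'$ after $t_{\rm mix}$ steps are within $1/2$ in total variation. The chance of meeting within these steps is therefore at least
$$\sum_s\nu(s)\nu'(s)\ge\frac1{|\mathcal S|}\Big(\sum_s\min(\nu(s),\nu'(s))\Big)^2\ge\frac1{4d}.$$
Iterating proves the first claim.

The factors defining $\chi$ are nonnegative with row sums at most one. The norm of a product is thus the largest entry of its image of $\mathbf 1$. Consider a block of times in which every pair $z$ is visited, and let $\underline\alpha$ be its smallest step. After its first update in the block, a coordinate is at most $1-(1-\gamma)\underline\alpha$. Later updates preserve this bound, because the bound is at least $\gamma$. So the product over the block has norm at most $1-(1-\gamma)\underline\alpha$.

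Given the past, each pair has probability at least $\mu_{\min}/2$ after $m=t_{\rm mix}\lceil\log_4(2/\mu_{\min})\rceil$ steps. A block of length $M=m\lceil2\mu_{\min}^{-1}\log(2d)\rceil$ therefore visits every pair with conditional probability at least $1/2$. By A4, the steps in such a block sum to at most $ML(1+M)^L\underline\alpha$.

Cut $\{s+1,\dots,t-1\}$ into such blocks and a remainder, and condition successively. This gives
$$\mathsf E\chi_{s,t}\le\exp\Big(-\frac{(1-\gamma)(\tau_t-\tau_s-M)}{2ML(1+M)^L}\Big)\lesssim\mathsf k_{s,t}.$$
Finally, $\chi^p\le\chi$. ∎

### B.2 First and second differences

**Lemma 4.** *Fix $p\ge2$.*

*(a) $\|D_i\Delta_t\|_p\lesssim\alpha_i\mathsf k_{i,t}$.*

*(b) If $\Psi(x,\Delta)$ is bounded by $M$ and $M$-Lipschitz in $\Delta$ on $\mathbb B$, then $\|D_i\Psi(x_t,\Delta_t)\|_p\lesssim Mh_{i,t}$.*

*(c) $\|\Delta_t\|_p\lesssim\sqrt{\alpha_t}$.*

*(d) $\|\rho_t\|_p\lesssim\alpha_t^2$ and $\|D_i\rho_t\|_p\lesssim\alpha_t^2h_{i,t}$.*

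*Proof.* A difference of two maxima is a convex combination of the differences of the entries. Hence, for some probability vector $\varpi_u$,
$$H(x_u,\Delta_u)-H(x_u,\Delta_u^{(i)})=-e_{z_u}(e_{z_u}-\gamma\varpi_u)^\top D_i\Delta_u.$$
Subtracting the two recursions gives
$$|D_i\Delta_t|\lesssim\sum_{u<t}\alpha_u\chi_{u+1,t}\mathbf 1\{x_u\ne x_u^{(i)}\}.$$
By Hölder's inequality and Lemmas 1 and 3, the $L^p$ norm is $O(\sum_u\alpha_ug_{i,u}\mathsf k_{u,t})=O(\alpha_i\mathsf k_{i,t})$. This proves (a). Part (b) follows from (a) and Lemma 3.

For (c), the increments of the Doob martingale of $\Delta_t$ are $\mathsf E[D_i\Delta_t\mid U_0,\dots,U_i]$. Burkholder's inequality, applied to each coordinate, gives
$$\|\Delta_t-\mathsf E\Delta_t\|_p^2\lesssim\sum_i\alpha_i^2\mathsf k_{i,t}\lesssim\alpha_t.$$
Let $\bar H(\Delta)=\bar\mu(H(\cdot,\Delta))$. The law of $x_t$ is within $O(g_{0,t})$ of $\bar\mu$ and $H$ is Lipschitz, so $\mathsf EH_t=\bar H(\mathsf E\Delta_t)+O(\sqrt{\alpha_t})$. The Bellman operator is a $\gamma$-contraction, which gives $|\Delta+\alpha\bar H(\Delta)|\le(1-\alpha\mu_{\min}(1-\gamma))|\Delta|$. Iterating,
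$$|\mathsf E\Delta_t|\lesssim\mathsf k_{0,t}+\sum_{u<t}\alpha_u^{3/2}\mathsf k_{u,t}\lesssim\sqrt{\alpha_t}.$$

For (d), part (c) with exponent $8p$ gives $\mathsf P(|\Delta_t|>\kappa/2)\lesssim\alpha_t^{4p}$. This bounds $\|\rho_t\|_p$. Also, $D_i\rho_t=0$ unless $|\Delta_t|$ or $|\Delta_t^{(i)}|$ exceeds $\kappa/2$. Hölder's inequality and (b) with exponent $2p$ finish the proof. ∎

**Lemma 5.** *For every $j$, $\ \|D_jS_n\|_{12}+\sum_{i\ne j}\|D_iD_jS_n\|_{12}\lesssim1$.*

*Proof.* Since $S_n=\sum_tw_t\Delta_t$, the first term is bounded by Lemmas 4(a) and 1(ii). For $i\ne j$, apply the rule $D_i(XY)=XD_iY+(D_iX)Y^{(i)}$ twice. This gives
$$D_iD_j\Delta_{t+1}=(I-\alpha_tJ_t)D_iD_j\Delta_t+\alpha_t\Xi_t^{ij},$$
where
$$\Xi_t^{ij}=D_iD_j\varepsilon_t+D_iD_j\rho_t-(D_jJ_t)(D_i\Delta_t)^{(j)}-(D_iJ_t)(D_j\Delta_t)^{(i)}-(D_iD_jJ_t)\Delta_t^{(i)(j)}.$$

For any $X$ we have $\|D_iD_jX\|_p\le2\min(\|D_iX\|_p,\|D_jX\|_p)$. Bounding the minimum by the geometric mean shows that the second differences of $J_t$ and $\varepsilon_t$ are $O(g_{i,t}g_{j,t})$ in $L^p$. With Lemma 4 and Hölder's inequality, we get
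$$\|\Xi_t^{ij}\|_{24}\lesssim h_{i,t}(h_{j,t}+\alpha_t^2).$$
Products of the matrices $I-\alpha_uJ_u$ are bounded by $\chi$. Therefore
$$\|D_iD_jS_n\|_{12}\lesssim\sum_{t<s\le n}\alpha_t\|\chi_{t+1,s}\|_{24}\|\Xi_t^{ij}\|_{24}\lesssim\sum_th_{i,t}(h_{j,t}+\alpha_t^2).$$
Sum over $i$ and then over $t$, using Lemma 1(ii) and $\sum_t\alpha_t^2\le L$. ∎

### B.3 Mean and covariance

**Lemma 6.** *We have $\mathsf ES_n=\sqrt n\,\beta_n+O(1)$ and $\operatorname{Cov}(S_n)=n\Sigma_n+O(\sqrt n)$.*

*Proof.* Let $\eta_t=\rho_t-(J_t-G)\Delta_t$ and $\xi_t=\varepsilon_t+\eta_t$. Then $\Delta_{t+1}=(I-\alpha_tG)\Delta_t+\alpha_t\xi_t$, and so
$$S_n=\sum_{s=1}^nw_s\Gamma_{0,s}\Delta_0+\sum_{t<n}F_tG^{-1}\xi_t. \tag{3}$$
The first sum is deterministic and $O(1)$. The $\varepsilon_t$ are centered martingale differences for $\mathcal F_t=\sigma(x_0,\dots,x_t)$.

For a scalar or matrix function $f$ and $u\le t$, write $\Delta_t=\Delta_u+\sum_{v=u}^{t-1}\alpha_vH_v$. The Markov property gives
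$$\mathsf E[f(x_t)\Delta_t\mid\mathcal F_u]=(\bar P^{t-u}f)(x_u)\Delta_u+\sum_{v=u}^{t-1}\alpha_v\mathsf E\big[(\bar P^{t-v}f)(x_v)H_v\mid\mathcal F_u\big]. \tag{4}$$

**Step 1: a first bound.** If $\bar\mu(f)=0$, then $|\bar P^\ell f|\lesssim e^{-c\ell}\sup|f|$. Taking $u=0$ in (4) and using Lemma 1, we obtain
$$|\mathsf E[f(x_t)\Delta_t]|\lesssim\alpha_t\sup|f|. \tag{5}$$
With Lemma 4(d), this gives $|\mathsf E\xi_t|\lesssim\alpha_t$. Hence $|\mathsf E\Delta_t|\lesssim\mathsf k_{0,t}+\sum_u\alpha_u^2\mathsf k_{u,t}\lesssim\alpha_t$. It follows that (5) also holds when $\bar\mu(f)\ne0$.

**Step 2: the mean.** Put $J^{[\ell]}=\bar P^\ell(J-G)$, so that $\bar\mu(J^{[\ell]}\varepsilon)=b_\ell=O(e^{-c\ell})$. Insert $H_v=\varepsilon_v-J_v\Delta_v+\rho_v$ and treat the three terms by A2, by (5) and by Lemma 4(d), respectively. This gives
$$\mathsf E[J^{[\ell]}(x_v)H_v]=b_\ell+O(e^{-c\ell}\alpha_v).$$
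By (4) with $u=0$,
$$\mathsf E\xi_t=-\sum_{\ell=1}^t\alpha_{t-\ell}b_\ell+O(\alpha_t^2).$$
Lemma 1(iii) gives $\sum_t|\alpha_t-\alpha_{t-\ell}\mathbf 1\{\ell\le t\}|\lesssim\ell$. Thus $\sum_t|\mathsf E\xi_t-\alpha_tGb|\lesssim1$. The formula for the mean now follows from (3).

**Step 3: the covariance.** Let $\zeta_u$ be a fixed coordinate of either $\varepsilon_u$ or $\eta_u-\mathsf E\eta_u$. We claim that
$$\sum_{u\le t}|\operatorname{Cov}(\eta_t,\zeta_u)|\lesssim\alpha_t. \tag{6}$$
Orthogonality of Doob increments gives $|\operatorname{Cov}(X,Y)|\le\sum_i\|D_iX\|_2\|D_iY\|_2$ for scalar $X,Y$. By Lemma 4(b), $\|D_i\zeta_u\|_2\lesssim h_{i,u}$. So for every function $X$ of the inputs,
$$\sum_u|\operatorname{Cov}(X,\zeta_u)|\lesssim\sum_i\|D_iX\|_2. \tag{7}$$
For $X=\rho_t$ the right side is $O(\alpha_t^2)$. For the other part of $\eta_t$, identity (4) gives
$$\mathsf E[(J_t-G)\Delta_t\zeta_u]=\mathsf E[J^{[t-u]}(x_u)\Delta_u\zeta_u]+\sum_{v=u}^{t-1}\alpha_v\operatorname{Cov}\big(J^{[t-v]}(x_v)H_v,\zeta_u\big).$$

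The first term is $O(\alpha_ug_{u,t})$. When $\zeta_u$ comes from $\varepsilon_u$, this follows from (5). When it comes from $\eta_u$, it follows from $\|\Delta_u\|_2\|\eta_u\|_2\lesssim\alpha_u$. In the second term, fix $v$. By (7) and Lemma 4(b), the norms of the covariances sum over $u$ to $O(g_{v,t})$. Since $\sum_v\alpha_vg_{v,t}\lesssim\alpha_t$, the claim (6) follows.

For $u<t$ we have $\operatorname{Cov}(\varepsilon_t,\xi_u)=0$. Also $\mathsf E\varepsilon_t\varepsilon_t^\top=\Sigma_\varepsilon+O(g_{0,t})$. Therefore (3) and (6) yield
$$\operatorname{Cov}(S_n)=\sum_{t<n}F_t\Sigma_\infty F_t^\top+O(1+T).$$
Because $\sum_{t<n}(F_t-I)=O(1)$, the sum equals $n\Sigma_n+O(1)$. Finally, $T\le\sqrt{Ln}$. ∎

## C Proof of Theorem 1

In this appendix all norms are Euclidean, and $\lesssim$ hides a fixed power of $dB$. Let $W=(S-\mathsf ES)/\sqrt n$, and let $Z\sim\mathcal N(0,I)$ be independent of $W$. We first treat $\delta=d_C(W,Z)$. Fix $\epsilon\in[n^{-1/2},1/2]$ and put $\Lambda=1+\delta/\epsilon$.

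**Step 1: smoothing.** For a nonempty convex set $A\ne\mathbb R^d$, define
$$\varphi_s(x)=\mathsf P(\sqrt{1-s}\,x+\sqrt sZ\in A),\qquad f(x)=-\frac12\int_{\epsilon^2}^1\frac{\varphi_s(x)-\mathsf P(Z\in A)}{1-s}\,ds.$$
We use three facts from [14], in the form given in [15, Lemmas 2.1, 2.2 and Section 2.2]:
$$\operatorname{tr}\nabla^2f(x)-x\cdot\nabla f(x)=\varphi_{\epsilon^2}(x)-\mathsf P(Z\in A), \tag{8}$$
$$\delta\le\frac43\sup_A|\mathsf E\varphi_{\epsilon^2}(W)-\mathsf P(Z\in A)|+\frac{20\,d\,\epsilon}{\sqrt2\,(1-\epsilon^2)}, \tag{9}$$
$$\mathsf P(\operatorname{dist}(Z,\partial A)\le r)\le2\sqrt d\,r. \tag{10}$$
The set in (10) is a difference of two nested convex sets. So (10) also holds for $W$, with $2\delta$ added on the right.

**Step 2: derivatives of $f$.** Let $\mathrm{He}_k$ be the Hermite tensor of order $k\ge1$. Then
$$\nabla^k\varphi_s(x)=\Big(\frac{1-s}s\Big)^{k/2}\mathsf E\big[\mathbf 1_A(\sqrt{1-s}\,x+\sqrt sZ)\,\mathrm{He}_k(Z)\big]. \tag{11}$$
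Since $\mathrm{He}_k(Z)$ is centered, we may subtract $\mathbf 1_A(\sqrt{1-s}\,x)$ from the indicator. The difference vanishes unless $\sqrt s|Z|\ge\operatorname{dist}(\sqrt{1-s}\,x,\partial A)$. By Cauchy–Schwarz and $\mathsf P(|Z|\ge u)\lesssim(1+u)^{-4}$, for $k=2,3,4$,
$$|\nabla^kf(x)|\lesssim\int_{\epsilon^2}^1s^{-k/2}q_s(x)\,ds,\qquad q_s(x)=\Big(1+\frac{\operatorname{dist}(\sqrt{1-s}\,x,\partial A)}{\sqrt s}\Big)^{-2}.$$

We have $q_s\le1$ and $q_s(x+y)\le(1+|y|/\sqrt s)^2q_s(x)$. For $s\ge\epsilon^2$,
$$\mathsf Eq_s(W)=\int_0^\infty\frac{2\,\mathsf P(\operatorname{dist}(\sqrt{1-s}\,W,\partial A)\le u\sqrt s)}{(1+u)^3}\,du\lesssim\sqrt s+\delta\le\Lambda\sqrt s.$$
This uses (10) when $s\le1/2$ and is trivial otherwise. With $\psi=\int_{\epsilon^2}^1s^{-2}q_s\,ds$, integration in $s$ gives
$$\begin{gathered}\|\nabla^2f(W)\|_2\lesssim\Lambda,\qquad |\nabla^3f|\lesssim\epsilon^{-1},\\ |\nabla^4f(x+y)|\lesssim(1+|y|/\epsilon)^2\psi(x),\qquad \psi\le\epsilon^{-2},\qquad \mathsf E\psi(W)\lesssim\Lambda/\epsilon.\end{gathered} \tag{12}$$

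We also need the signed estimate
$$|\mathsf E\nabla^3f(W)|\lesssim\Lambda. \tag{13}$$
Given $Z$, the indicator in (11) is that of a convex set in $x$. Replacing $W$ by an independent standard Gaussian $Z'$ therefore changes $\mathsf E\nabla^3\varphi_s(W)$ by $O((1-s)^{3/2}s^{-3/2}\delta)$. Moreover,
$$\mathsf E\nabla^3\varphi_s(Z')=\nabla_y^3\,\mathsf P(Z+\sqrt{1-s}\,y\in A)\big|_{y=0}=O((1-s)^{3/2}).$$
Integrating in $s$ proves (13).

**Step 3: expansion.** Put $Y_i=D_iS$ and $X_i=\mathsf E[Y_i\mid U_0,\dots,U_i]$. Then $S-\mathsf ES=\sum_iX_i$. The variable $X_i$ integrates to zero over $U_i$, while $S^{(i)}$ does not involve $U_i$. Hence $\sum_i\mathsf E[X_iY_i^\top]=nI$ and
$$\mathsf E[W\cdot\nabla f(W)]=\frac1{\sqrt n}\sum_i\mathsf E\big[X_i\cdot\big(\nabla f(W)-\nabla f(W-Y_i/\sqrt n)\big)\big].$$
Let $T_2,T_3,T_4$ be the conditional expectations, given $U_0,\dots,U_{n-1}$, of
$$\frac1n\sum_iX_i\otimes Y_i,\qquad \frac1n\sum_iX_i\otimes Y_i\otimes Y_i,\qquad \frac1n\sum_i|X_i|(1+|Y_i|)^5.$$
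Taylor's formula, (8), (12) and $\epsilon\ge n^{-1/2}$ give
$$|\mathsf E\varphi_{\epsilon^2}(W)-\mathsf P(Z\in A)|\lesssim|\mathsf E\langle T_2-I,\nabla^2f(W)\rangle|+\frac{|\mathsf E\langle T_3,\nabla^3f(W)\rangle|}{\sqrt n}+\frac{\mathsf E[T_4\psi(W)]}n. \tag{14}$$

**Step 4: concentration.** We have $\mathsf ET_2=I$ and $|\mathsf ET_k|\lesssim1$. We claim that
$$\|T_k-\mathsf ET_k\|_2\lesssim n^{-1/2},\qquad k=2,3,4. \tag{15}$$
Replace $U_j$ by a further independent copy. For $i\ne j$, the change in $Y_i$ has the law of $D_iD_jS$. The change in $X_i$ is zero if $j>i$, and is a conditional expectation of the change in $Y_i$ if $j<i$. For $i=j$, both changes are $O(1)$ in $L^{12}$.

Each summand above is a function $\Psi$ of $v=(X_i,Y_i)$ satisfying
$$|\Psi(v)-\Psi(v')|\lesssim|v-v'|(1+|v|+|v'|)^5.$$
By Jensen's and Hölder's inequalities and M1, the change in $T_k$ has $L^2$ norm of order at most
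$$\frac1n\Big(1+\sum_{i\ne j}\|D_iD_jS\|_{12}\Big)\lesssim\frac1n.$$
The Efron–Stein inequality now gives (15).

**Step 5: conclusion.** Split each $T_k$ in (14) into its mean and its fluctuation. By (12), (13) and (15), the right side of (14) is of order at most
$$\frac\Lambda{\sqrt n}+\frac1{\sqrt n}\Big(\Lambda+\frac1{\epsilon\sqrt n}\Big)+\frac1n\Big(\frac\Lambda\epsilon+\frac1{\epsilon^2\sqrt n}\Big)\lesssim\frac\Lambda{\sqrt n}.$$
By (9), for some $K$ with $1\le K\lesssim1$,
$$\delta\le K\Big(\epsilon+\frac1{\sqrt n}+\frac\delta{\epsilon\sqrt n}\Big).$$
Choosing $\epsilon=2K/\sqrt n$ gives $\delta\le6K^2/\sqrt n$. If this $\epsilon$ exceeds $1/2$, then $n\lesssim1$ and the theorem is trivial.

It remains to treat $\delta=d_W(W,Z)$, which is at most $2\sqrt d$. Replace $\mathbf 1_A$ by a 1-Lipschitz function. The smoothing error is at most $2\sqrt d\,\epsilon$, which replaces (9). Now
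$$|\nabla^kf|\lesssim\int_{\epsilon^2}^1s^{-(k-1)/2}\,ds,$$
so (12) holds with $\psi\equiv1/\epsilon$. As in Step 2, $|\mathsf E\nabla^3f(Z)|\lesssim1$. Since $\nabla^3f$ is $O(1/\epsilon)$-Lipschitz, (13) holds as well. Steps 3–5 then apply unchanged. ∎
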